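\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Outliers and Neighbors: Sharp Spanner Thresholds for Path Distances Without a Density Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of nearest neighbors needed to compute power-weighted shortest path distances (PWSPDs) is determined for several classes of densities that are not bounded away from zero. Little, McKenzie and Murphy proved that $O(\log n)$ neighbors preserve all PWSPDs under a density lower bound, and suggested from an experiment with Gaussian data that this hypothesis may be unnecessary. We show that for standard Gaussian data in $\R^D$ and power $p$, $O(\log n)$ neighbors suffice if and only if $(D-1)(2^{1/p}-1)\le 2$. For $p=2$ this holds at $D=5$, where the experiment was run, and fails at $D=6$. Above the critical dimension, the required number of neighbors has a Fr\'echet limit law with an explicit normalization. Over all log-concave distributions, the worst-case number of neighbors for stretch $t<2^{1/p}$ is $n^{(2^{1/p}-t)/(2^{1/p}+t)+o(1)}$, while $O(\log n)$ suffice for every $t>2^{1/p}$. An exact polynomial exponent is also obtained for data on a manifold perturbed by vanishing Gaussian noise.
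\end{abstract}

\section{Introduction}

Path distances that favor travel through dense regions of a data set are used in clustering, semi-supervised learning and manifold learning \cite{HDH,GJS,MD,LMM,GLMM}. They are defined on the complete graph, but are usually computed on a $k$-nearest neighbor ($k$NN) graph. The theorems that justify this substitution assume that the sampling density is bounded away from zero on its support. This excludes Gaussian data, and any data observed with Gaussian noise. We ask how many neighbors are needed when the assumption is dropped.

\subsection{Spanners for Power-Weighted Shortest Path Distances}

Fix $p>1$ and $D\ge2$. Let $\X=\{x_i\}_{i=1}^n$ be drawn i.i.d.\ from a Lebesgue density $f$ on $\R^D$, which may depend on $n$.

\begin{defn}
The \emph{power-weighted shortest path distance (PWSPD)} between $x,y\in\X$ is
\[
\ell_p(x,y)=\min\Big(\sum_{j=1}^{T}\|z_j-z_{j-1}\|^p\Big)^{1/p},
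\]
where the minimum is over paths $x=z_0,\dots,z_T=y$ in $\X$. The \emph{$k$NN graph} joins two points when at least one is among the $k$ Euclidean nearest neighbors of the other. We write $\ell_p^{(k)}$ for the same minimum over paths in this graph.
\end{defn}

\begin{defn}
For $t\ge1$, the $k$NN graph is a \emph{$t$-spanner} if $\ell_p^{(k)}(x,y)\le t\,\ell_p(x,y)$ for all $x,y\in\X$. The \emph{spanner threshold} $K_n(t)$ is the least $k$ for which this holds.
\end{defn}

For densities bounded above and below, Groisman, Jonckheere and Sapienza \cite{GJS} and Chu, Miller and Sheehy \cite{CMS} proved $K_n(1)=O(\log n)$. Little, McKenzie and Murphy \cite[Theorem 3.9]{LMM} made the bound explicit. On a compact $d$-dimensional manifold with positive reach and volume regularity constant $\kappa_0$, for a continuous density and large $n$,
\begin{equation}\label{eq:LMM}
k\ge 4\kappa_0^2\,\frac{f_{\max}}{f_{\min}}\Big(\frac{4}{4^{1-1/p}-1}\Big)^{d/2}\log n
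\end{equation}
gives a $1$-spanner with probability at least $1-1/n$. Their experiments \cite[Section 3.2]{LMM} suggested two extensions. Gaussian data with $p=2$ in dimension five behaved much like uniform data, so they proposed that the hypothesis $f_{\min}>0$ might be removable. A noisy example suggested that data concentrated near a low-dimensional set benefit from its low dimension.

In the other direction, the known lower bound for random data is of order $\log n$ and comes from connectivity \cite{XK,BBSW}. There are also adversarial point sets in $\R^4$ for which every $1$-spanner has $\Omega(n^2)$ edges when $p=2$ \cite{CMS}. We know of no earlier superlogarithmic lower bound on $K_n(t)$ for log-concave data, and of no earlier upper bound that covers Gaussian data.

\subsection{Summary of Contributions}

For $1\le t<2^{1/p}$, all of our results are expressed through
\begin{equation}\label{eq:params}
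\lambda=\frac{2^{1/p}}{t}\in(1,2),\qquad \theta=\frac{\lambda-1}{2},\qquad \gamma=(D-1)\theta .
\end{equation}

First, we settle the standard Gaussian case (Theorem \ref{thm:gauss}). If $\gamma\le1$, then $K_n(t)$ has order $\log n$. If $\gamma>1$, then it has order $(\log n)^{\gamma}/(\log\log n)^{\theta}$, and after an explicit normalization it converges in distribution to a Fr\'echet law. So the first proposed extension is true for Gaussian data up to a critical dimension and false beyond it.

Second, we find the exact worst-case trade-off between stretch and number of neighbors for log-concave data (Theorems \ref{thm:large-stretch} and \ref{thm:logconcave}). For $t>2^{1/p}$, $O(\log n)$ neighbors suffice, uniformly in the density. For $t<2^{1/p}$, the worst case is
\[
K_n(t)=n^{\frac{2^{1/p}-t}{2^{1/p}+t}+o(1)}
\]
in every dimension $D\ge2$. If the density may not depend on $n$, the best possible exponent is $\gamma/(D+\gamma)$. It is attained along a subsequence by a density that satisfies every hypothesis of \cite[Theorem 3.9]{LMM} except $f_{\min}>0$.

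Third, we treat data on a $d$-dimensional manifold with Gaussian noise of size $n^{-s/d}$, where $0<s<1$ (Theorem \ref{thm:noise}). Although the noise tends to zero, it raises $K_n(t)$ from $O(\log n)$ to a positive power of $n$, which we compute. So the second proposed extension fails in this regime.

\subsection{Notation}

Table \ref{tab:notation} lists recurring symbols. The parameters $p,D,t$ are fixed as $n\to\infty$, and implicit constants may depend on them and on other fixed parameters. Balls are closed. An event holds \emph{with high probability (w.h.p.)} if its probability tends to one. The statement that $K_n(t)\le n^{\kappa+o(1)}$ w.h.p.\ means that $K_n(t)\le n^{\kappa+\xi}$ w.h.p.\ for each $\xi>0$, and similarly for lower bounds. Note that $K_n(t)$ is unchanged when the data are translated or rescaled.

\begin{table}[htbp]
\centering\small
\begin{tabular}{c|c}
\toprule
\textsc{Notation} & \textsc{Definition}\\
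\midrule
$N(U)$ & number of sample points in $U$\\
$\nu(U)$ & $n\int_U f$, the \emph{mass} of $U$\\
$R_L(x)$ & least $\rho$ with $\nu(B(x,\rho))=L$\\
$\lambda,\theta,\gamma$ & see \eqref{eq:params}\\
$a_+$ & $\max\{a,0\}$\\
$a\lesssim b$ & $a\le Cb$ with $C$ independent of $n$\\
\bottomrule
\end{tabular}
\caption{Recurring symbols.}\label{tab:notation}
\end{table}

\section{Local Analysis: Pairs of Outliers}\label{sec:local}

The proofs in \cite{GJS,CMS,LMM} discard a long edge by finding a sample point near its midpoint. This fails when the density changes by a large factor across the length of the edge. Consider two outliers, each at distance $a$ from the rest of the data, and at distance just below $\lambda a$ from each other. Any detour has length at least $2^{1/p}a$, so a $t$-spanner must join them directly. However, a ball of radius $\lambda a$ around either outlier reaches a depth $(\lambda-1)a$ into the rest of the data, where it may contain many points.

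The following heuristic explains the exponent $\theta$. Suppose the intensity at height $h$ above the bulk is $e^{-h}$, and there are $J$ places where such a pair could occur. The highest pair has $Je^{-2a}\approx1$, and it forces $k\approx e^{(\lambda-1)a}\approx J^{\theta}$. For Gaussian data $J\approx(\log n)^{D-1}$, and in the worst case $J\approx n/k$. This section develops the tools that turn this picture into proofs.

\subsection{Obstructions and Log-Concavity}

\begin{defn}
Given $k$ and $t\ge1$, a pair $\{x,y\}\subset\X$ is \emph{violated} if $\ell_p^{(k)}(x,y)>t\|x-y\|$. An \emph{obstruction} is a violated pair whose length $\|x-y\|$ is least.
\end{defn}

If no pair is violated, then replacing each edge of an optimal path by a path in the $k$NN graph shows that this graph is a $t$-spanner. The converse holds because $\ell_p(x,y)\le\|x-y\|$. Hence $K_n(t)>k$ exactly when an obstruction exists. Passing to a shortest violated pair is the usual induction on edge length for geometric spanners \cite{NS}.

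\begin{lem}\label{lem:chain}
Let $\{x,y\}$ be an obstruction of length $r$. Then $B(x,r)$ and $B(y,r)$ each contain at least $k$ points of $\X\setminus\{x,y\}$. Moreover, let $x'$ be $x$ or a $k$NN of $x$, and let $y'$ be $y$ or a $k$NN of $y$. If $x'=z_0,\dots,z_T=y'$ is a path in $\X$ whose steps are all shorter than $r$, then
\[
t^pr^p<\|x-x'\|^p+\|y-y'\|^p+t^p\sum_{j=1}^T\|z_j-z_{j-1}\|^p .
\]
\end{lem}

\begin{proof}
A violated pair is not an edge of the $k$NN graph, which gives the first claim. By minimality no pair $\{z_{j-1},z_j\}$ is violated, so the right side is at least $\ell_p^{(k)}(x,y)^p$.
\end{proof}

We call $\sum_j\|z_j-z_{j-1}\|^p$ the \emph{cost} of a path. To find cheap paths, we compare counts with masses.

\begin{defn}
The sample is \emph{$m$-regular in $U\subset\R^D$} if every ball $B\subset U$ satisfies $N(B)\le2\nu(B)+m$ and $\nu(B)\le2N(B)+m$. In particular, every such ball of mass greater than $m$ contains a sample point.
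\end{defn}

The next Lemma is a standard consequence of the Vapnik--Chervonenkis inequalities; see Appendix \ref{app:local}.

\begin{lem}\label{lem:regular}
There is $C=C(D)$ such that for $n\ge2$ the sample is $C\log n$-regular in $\R^D$ with probability at least $1-1/n$. If $U=U_n$ are Borel sets with $\nu(U)\to\infty$, then w.h.p.\ the sample is $C\log\nu(U)$-regular in $U$.
\end{lem}

If $f$ is log-concave, Pr\'ekopa's theorem \cite{Prekopa} states that $\nu((1-\alpha)U+\alpha V)\ge\nu(U)^{1-\alpha}\nu(V)^\alpha$ for convex $U,V$ and $\alpha\in(0,1)$. Consequently
\begin{equation}\label{eq:prekopa}
(z,\rho)\mapsto\log\nu(B(z,\rho))\quad\text{is concave.}
\end{equation}
This property takes the place of the density lower bound. It forces every obstruction to resemble the pair of outliers above.

\begin{lem}\label{lem:key}
There is $C=C(p,D)\ge1$ with the following property. Let $f$ be log-concave, $0<\eta\le\frac12$, $m\ge1$, $L=C\eta^{-D/(p-1)}m$ and $k\ge4L$. Suppose $\{x,y\}$ is an obstruction of length $r$ and the sample is $m$-regular in $B(x,3r)$. Then $B(x,r)$ and $B(y,r)$ have mass at least $k/3$, so that $R_L(x),R_L(y)<r$, and
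\begin{equation}\label{eq:key}
R_L(x)^p+R_L(y)^p\ge(1-\eta)t^pr^p .
\end{equation}
In particular $\max\{R_L(x),R_L(y)\}\ge r/4$.
\end{lem}

\begin{proof}
Define $\delta\in(0,\frac13)$ by $12(3\delta)^{p-1}=\eta$, and take $L=8(3/\delta)^Dm$. By Lemma \ref{lem:chain} and regularity, both balls have mass at least $(k-m)/2\ge k/3>L$.

The ball $B(x,R_L(x))$ contains at most $2L+m\le k$ sample points, so each of them is $x$ or a $k$NN of $x$. It contains at least $(L-m)/2>3(3/\delta)^Dm$ sample points. Cover $B(x,r)$ by at most $(3/\delta)^D$ balls of radius $\delta r$ centered in $B(x,r)$. One of them, $B(u,\delta r)$, contains more than $3m$ of these points, and therefore has mass greater than $m$. Let $x'$ be one of these points. Define $v$ and $y'$ from $y$ in the same way.

By \eqref{eq:prekopa}, every ball of radius $\delta r$ centered on the segment $[u,v]$ has mass greater than $m$. These balls lie in $B(x,3r)$, so each contains a sample point. Since $\|u-v\|\le3r$, there is a path from $x'$ to $y'$ with at most $4/\delta$ steps, each of length at most $3\delta r<r$. Its cost is at most $\eta r^p$, and Lemma \ref{lem:chain} gives \eqref{eq:key}.
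\end{proof}

\begin{thm}\label{thm:large-stretch}
For $t>2^{1/p}$ there is $C=C(p,D,t)$ such that, for every log-concave density and every $n\ge2$, $K_n(t)\le C\log n$ with probability at least $1-1/n$.
\end{thm}

\begin{proof}
Choose $\eta\le\frac12$ with $(1-\eta)t^p\ge2$, take $m=O(\log n)$ from Lemma \ref{lem:regular}, and let $k=\lceil4L\rceil$. For an obstruction, \eqref{eq:key} would contradict $R_L(x),R_L(y)<r$.
\end{proof}

From now on $1\le t<2^{1/p}$. We will use the following consequence of Minkowski's inequality:
\begin{equation}\label{eq:mink}
t^{-1}(a^p+b^p)^{1/p}\le t^{-1}\big(a-b+2^{1/p}b\big)\le a+2\theta b\qquad(a\ge b\ge0).
\end{equation}

\subsection{Producing Obstructions}

\begin{lem}\label{lem:sites}
Let $1<\beta<\lambda$, $\epsilon=(\lambda-\beta)/8$, $a>0$, and let $k\ge8$ be an integer. Suppose $u_i,v_i\in\R^D$, $1\le i\le J$, satisfy $\|u_i-v_i\|=(\beta+3\epsilon)a$, and that the sets $B(u_i,\beta a)\cup B(v_i,\beta a)$ are disjoint for different $i$. Put $V_i=B(u_i,a)\cup B(v_i,a)$. If
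\[
\nu(V_i)\le w,\qquad \nu(B(z,\epsilon a))\ge q,\qquad \nu(B(z,\beta a)\setminus V_i)\ge2k
\]
for all $i$ and $z\in\{u_i,v_i\}$, then $\Prob[K_n(t)\le k]\le e\sqrt n\,\exp(-Jq^2e^{-w}/2)$.
\end{lem}

\begin{proof}
First replace $\X$ by a Poisson process of intensity $\nu$. Let $E_i$ be the event that $V_i$ contains exactly two points, $x\in B(u_i,\epsilon a)$ and $y\in B(v_i,\epsilon a)$, and that $B(z,\beta a)\setminus V_i$ contains at least $k$ points for both $z=u_i$ and $z=v_i$. The first condition has probability at least $q^2e^{-w}$. The second is independent of it, and has probability at least $\frac12$ by Chebyshev's inequality.

On $E_i$ we have $(\beta+\epsilon)a\le\|x-y\|\le(\beta+5\epsilon)a<\lambda(1-\epsilon)a$. The lower bound shows that almost surely $\{x,y\}$ is not an edge of the $k$NN graph. Any other simple path from $x$ to $y$ begins and ends with steps longer than $(1-\epsilon)a$. Hence $\ell_p^{(k)}(x,y)\ge2^{1/p}(1-\epsilon)a>t\|x-y\|$.

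The $E_i$ are independent, so none occurs with probability at most $\exp(-Jq^2e^{-w}/2)$. Finally, condition on the process having exactly $n$ points, an event of probability at least $1/(e\sqrt n)$.
\end{proof}

Our polynomial examples have densities that decay with the distance to a set $\M$. This set will be either a fixed compact smooth submanifold of dimension $1\le d<D$, possibly with boundary, or a solid ball with radius in $[\frac12,1]$. In the second case the radius may depend on $n$, and we put $d=D-1$.

\begin{prop}\label{prop:profile}
Let $\M$ be as above, $s>0$, $\tau=n^{-s/d+o(1)}$ and $h(z)=\dist(z,\M)/\tau$. Suppose that
\begin{equation}\label{eq:profile}
n\tau^Df(z)=n^{\psi(h(z))+o(1)}
\end{equation}
uniformly on $\{h\le C\}$ for each $C$. Here $\psi$ is continuous and strictly decreasing on $[0,\infty)$, with $\psi(h_0)=0$ and $\psi(h_1)=-s/2$ for some $0<h_0<h_1$. Then w.h.p.
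\[
K_n(t)\ge n^{\kappa-o(1)},\qquad\text{where }\kappa=\psi\big((h_1-\lambda(h_1-h_0))_+\big).
\]
\end{prop}

\begin{proof}
The minimum of $h$ on $B(z,\rho\tau)$ is $(h(z)-\rho)_+$. It is nearly attained throughout a small ball centered on the segment from $z$ to a nearest point of $\M$. Thus \eqref{eq:profile} gives
\begin{equation}\label{eq:ballprofile}
\nu(B(z,\rho\tau))=n^{\psi((h(z)-\rho)_+)+o(1)},
\end{equation}
uniformly for bounded $h(z)$ and for $\rho$ in compact subsets of $(0,\infty)$.

Fix $h_*\in(h_0,h_1)$, $\beta\in(1,\lambda)$ and $\alpha$ with $\alpha<h_*-h_0<\beta\alpha$. Put $a=\alpha\tau$. Move a patch of $\M$, or of its boundary sphere when $\M$ is a ball, a distance $h_*\tau$ along a smooth unit normal field. For large $n$ this shows that $\{h=h_*\}$ contains a uniformly bi-Lipschitz image of a $d$-dimensional cube. We can therefore place $J=n^{s+o(1)}$ pairs $u_i,v_i$ on this level set as Lemma \ref{lem:sites} requires.

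By \eqref{eq:ballprofile}, that Lemma applies with $w=1$, $q=n^{\psi(h_*)}$ and $k=n^{\psi((h_*-\beta\alpha)_+)-o(1)}$. Since $s+2\psi(h_*)>0$, we get $K_n(t)>k$ w.h.p. Now let $h_*\to h_1$, $\alpha\to h_1-h_0$ and $\beta\to\lambda$.
\end{proof}

\section{Polynomial Thresholds: Log-Concave and Noisy Data}\label{sec:poly}

Without some assumption on the shape of $f$, a large threshold is unsurprising, since a small isolated cluster can disconnect the $k$NN graph. In this section we show that polynomially many neighbors can be necessary for data with no cluster structure, and we find the exact exponents.

\subsection{The Worst Log-Concave Density}

The following inequality says that two equally isolated outliers are the most likely way to satisfy \eqref{eq:key}. Its proof is in Appendix \ref{app:poly}.

\begin{lem}\label{lem:ineq}
If $a,b\in(0,1)$ and $a^p+b^p\ge t^p$, then $\dfrac a{1-a}+\dfrac b{1-b}\ge\dfrac1\theta$.
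\end{lem}

\begin{thm}\label{thm:logconcave}
Let $D\ge2$, $p>1$ and $1\le t<2^{1/p}$.
\begin{enumerate}[(a)]
\item For every sequence of log-concave densities $f=f_n$ on $\R^D$, w.h.p.
\[
K_n(t)\le n^{\frac{\theta}{1+\theta}+o(1)}=n^{\frac{2^{1/p}-t}{2^{1/p}+t}+o(1)} .
\]
There is a sequence for which equality holds.
\item For every log-concave density that does not depend on $n$, w.h.p.
\[
K_n(t)\le n^{\frac{\gamma}{D+\gamma}+o(1)} .
\]
There is a continuous log-concave density, supported on the unit ball and positive in its interior, for which equality holds along a subsequence of sample sizes.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bounds.} Fix $\kappa\in(0,1)$ larger than the claimed exponent, let $k=\lceil n^\kappa\rceil$, and fix $0<\epsilon<1/(2\theta)$. Write $E(a)=(a-\eta)/(1-a)$. If $\eta>0$ is small enough, then all $a,b\in(0,1)$ with $a^p+b^p\ge(1-\eta)t^p$ satisfy at least one of the following:
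\begin{enumerate}[(i)]
\item $a,b>\eta$ and $E(a)+E(b)\ge1/\theta-\epsilon$;
\item $\max\{E(a),E(b)\}\ge1/\theta+1/\kappa$.
\end{enumerate}
Otherwise take a limit point $(a,b)$ of counterexamples as $\eta\to0$. The failure of (ii) gives $a,b<1$, and then $a^p+b^p\ge t^p\ge1$ gives $a,b>0$. The failure of (i) now contradicts Lemma \ref{lem:ineq}. Fix such an $\eta\le\frac12$.

Suppose the sample is $O(\log n)$-regular and $\{x,y\}$ is an obstruction of length $r$. Apply Lemma \ref{lem:key}, with $L=O(\log n)$, and put $a=R_L(x)/r$ and $b=R_L(y)/r$. The concave function $\rho\mapsto\log\nu(B(x,\rho))$ equals $\log L$ at $ar$ and is at least $\log(k/3)$ at $r$. If $a>\eta$, it follows that
\[
\nu(B(x,\eta r))\le L\,(3L/k)^{E(a)},
\]
and similarly for $y$. In case (i) we multiply the two bounds. In case (ii) we use one of them, and bound the other mass by $n\le k^{1/\kappa}$. In both cases, for large $n$ and after relabeling the endpoints if necessary,
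\begin{equation}\label{eq:rare}
\begin{gathered}
\nu(B(x,\eta r))\,\nu(B(y,\eta r))\le k^{-1/\theta+2\epsilon},\\
\nu(B(x,\eta r))\le1,\qquad \nu(B(x,r))\ge k/3 .
\end{gathered}
\end{equation}
These conditions involve only the locations of $x$ and $y$. We show that w.h.p.\ no two sample points satisfy them.

For each dyadic $r_0$, tile $\R^D$ by cubes of diameter $\eta r_0$. Call a pair of cubes $(Q,Q')$ \emph{admissible} if some $x\in Q$ and $y\in Q'$, at distance $r\in[r_0,2r_0)$, satisfy \eqref{eq:rare}. An admissible pair contains a pair of sample points with probability at most $\nu(Q)\nu(Q')\le k^{-1/\theta+2\epsilon}$. Each $Q$ has $O(1)$ possible partners $Q'$, so it remains to count the cubes $Q$ and the scales $r_0$.

For (a), normalize $f$ to have mean zero and largest covariance eigenvalue $1$. The marginal in the corresponding direction is log-concave with variance $1$, so its density is at most $1$ \cite[Lemma 5.5]{LV}. This and Chebyshev's inequality show that w.h.p.\ all interpoint distances lie in $[n^{-3},2n]$. Hence only $O(\log n)$ scales matter. At each scale the $2r_0$-neighborhoods of the cubes have bounded overlap, and those of the relevant cubes $Q$ have mass at least $k/3$. There are thus $O(n/k)$ admissible pairs. The total probability is $O(nk^{-1-1/\theta+2\epsilon}\log n)$, which tends to zero for small $\epsilon$ because $\kappa>\theta/(1+\theta)$.

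For (b), a fixed log-concave density is bounded and has exponential tails. So w.h.p.\ $\X\subset B(0,C\log n)$, and $k/3\le\nu(B(x,r))\lesssim nr^D$. We may therefore assume $(k/n)^{1/D}\lesssim r_0\lesssim\log n$. The set
\[
U=\{z:\nu(B(z,\eta r_0))\ge2\}
\]
is convex by \eqref{eq:prekopa}. If $x$ satisfies \eqref{eq:rare}, then $x\notin U$. On the other hand, covering $B(x,r)$ by $O(1)$ balls of radius $\eta r_0$ centered in it shows that $U$ meets $B(x,r)$. Hence $\dist(x,\partial U)\le2r_0$.

The part of a convex boundary lying in a ball of radius $R$ can be covered by $O((1+R/r_0)^{D-1})$ balls of radius $r_0$. Indeed, it is contained in a $1$-Lipschitz image of the sphere of radius $R$, by nearest-point projection onto the intersection of the convex set with the ball. So there are at most $(n/k)^{(D-1)/D}n^{o(1)}$ relevant admissible pairs over all scales. The total probability tends to zero for small $\epsilon$ if $(1-\kappa)(D-1)/D<\kappa/\theta$, which is the condition $\kappa>\gamma/(D+\gamma)$.

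\emph{Lower bounds.} Both examples satisfy \eqref{eq:profile} with $\psi(h)=\theta s-h$. Then $h_0=\theta s$, $h_1=\lambda s/2$ and $h_1-\lambda(h_1-h_0)=0$. Proposition \ref{prop:profile} therefore gives $K_n(t)\ge n^{\theta s-o(1)}$.

For (a), let $\M$ be a unit segment, $s=1/(1+\theta)$ and $\tau=n^{-s}$. Let $f$ be proportional to $n^{-\dist(z,\M)/\tau}$, which is log-concave. Its normalizing constant has order $(\tau/\log n)^{D-1}$. So $\psi(h)=1-s-h=\theta s-h$, and $\theta s=\theta/(1+\theta)$.

For (b), take $n_1$ large and put $n_{j+1}=2^{n_j}$, $\tau_j=n_j^{-1/(D+\gamma)}$ and $\M_j=B(0,1-\tau_j\log n_j)$. Let $f$ be proportional to
\[
\exp\Big(-\sum_{j\ge1}\frac{\log n_j}{\tau_j}\dist(z,\M_j)\Big).
\]
The $j$th term is convex, is at most $\log^2n_j$ on the unit ball, and equals $\log^2n_j$ on the unit sphere. The sum is locally finite in the open unit ball and tends to infinity at its boundary. So $f$ has the stated properties. For large $j$, within distance $C\tau_j$ of $\M_j$, the terms after the $j$th vanish and the terms before it sum to $o(\log n_j)$. Thus \eqref{eq:profile} holds along $n=n_j$, with $s=(D-1)/(D+\gamma)$ and $\psi(h)=\gamma/(D+\gamma)-h=\theta s-h$.
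\end{proof}

For $p=2$ and $t=1$, the exponent in (a) is $3-2\sqrt2\approx0.172$. The example in (b) has a continuous bounded density on a compact convex domain. It shows that the factor $f_{\max}/f_{\min}$ in \eqref{eq:LMM} cannot be replaced by any quantity that is finite for all such densities. Since both exponents are positive for every $t<2^{1/p}$, the stretch $2^{1/p}$ in Theorem \ref{thm:large-stretch} is also optimal.

\subsection{Gaussian Noise Around a Manifold}

We next consider an instance of the concentration model proposed in \cite[Section 5]{LMM}. Let $\M\subset\R^D$ be a smooth, closed, connected submanifold of dimension $1\le d<D$. Let $x_i=Y_i+\sigma Z_i$, where $Y_i$ has a fixed density on $\M$ that is bounded above and away from zero, $Z_i$ is a standard Gaussian vector in $\R^D$, and all these variables are independent.

\begin{thm}\label{thm:noise}
Let $1\le t<2^{1/p}$ and $\sigma=n^{-s/d}$ with $0<s<1$. Then w.h.p.\ $K_n(t)=n^{\kappa(s)+o(1)}$, where
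\[
\kappa(s)=1-s-\Big(\lambda\sqrt{1-s}-(\lambda-1)\sqrt{1-s/2}\Big)_+^2>0 .
\]
\end{thm}

\begin{proof}
Let $\tau=\sigma\sqrt{2\log n}$. We check in Appendix \ref{app:poly} that \eqref{eq:profile} holds with $\psi(h)=1-s-h^2$. Thus $h_0=\sqrt{1-s}$ and $h_1=\sqrt{1-s/2}$, and the lower bound is Proposition \ref{prop:profile}.

For the upper bound, measure lengths in units of $\tau$. Fix $\xi\in(0,1)$, let $k=\lceil n^{\kappa(s)+\xi}\rceil$ and $\delta=\xi/20$, and let $\epsilon\in(0,\delta/3)$ be small. W.h.p.\ the sample is $O(\log n)$-regular and every sample point has $h\le2$. Also w.h.p., no two sample points within distance $10$ both have $h\in[h_1+\epsilon,2]$. Indeed, the expected number of such pairs is at most $n^{s+2\psi(h_1+\epsilon)+o(1)}\to0$. Assume these events, and suppose $\{x,y\}$ is an obstruction of length $r$. Then $\nu(B(x,r))\ge k/3$.

Suppose first that $r\le\delta$. Here the midpoint argument of \cite{CMS,LMM} applies. The density varies on $B(x,r)$ by a factor of at most $n^{12\delta+o(1)}$. So the ball of radius $\frac12(2^{-1/p}-\frac12)r$ around $(x+y)/2$ has mass at least $n^{\xi-12\delta-o(1)}$, and contains a sample point $z$. The path $x,z,y$ has cost less than $r^p$, contradicting Lemma \ref{lem:chain}.

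Now suppose $r>\delta$. Let $U=\{h\le h_0\}$. By \eqref{eq:ballprofile}, every ball of radius $\epsilon$ centered in $U$ contains a sample point. Let $\bar x,\bar y$ be nearest points of $U$ to $x,y$, at distances $a=(h(x)-h_0)_+$ and $b=(h(y)-h_0)_+$, labeled so that $a\ge b$. If $a=0$ put $x'=x$. Otherwise let $x'$ be a sample point within $\epsilon$ of $\bar x$. It is a $k$NN of $x$, because $\nu(B(x,a+\epsilon))\le n^{2\epsilon+o(1)}$. Define $y'$ in the same way.

Intrinsic and Euclidean distances on $\M$ are comparable. Hence $\bar x$ and $\bar y$ are joined in $U$, by way of $\M$, by a curve of length $O(1+r)$. Following it gives a path from $x'$ to $y'$ with steps of length at most $3\epsilon<r$. Lemma \ref{lem:chain} yields
\[
t^pr^p<(a+\epsilon)^p+(b+\epsilon)^p+C(1+r)\epsilon^{p-1},
\]
with $C$ independent of $\epsilon$. For small $\epsilon$ this forces $a>0$ and $r\le10$. In particular $h(x)=h_0+a$ and $b\le h_1-h_0+\epsilon$. By \eqref{eq:mink},
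\[
h(x)-r\ge h_0-2\theta(h_1-h_0)-\epsilon'=h_1-\lambda(h_1-h_0)-\epsilon',
\]
where $\epsilon'\to0$ as $\epsilon\to0$. For small $\epsilon$, \eqref{eq:ballprofile} now gives $\nu(B(x,r))\le n^{\kappa(s)+\xi/2}<k/3$, a contradiction.
\end{proof}

The Theorem covers the noise levels that decay like a power of $n$ but more slowly than the spacing $n^{-1/d}$ of the clean data. For $p=2$, $t=1$ and $s=3/4$ the exponent is about $0.106$, whatever the manifold and the two dimensions. Without noise, the same manifold needs only $O(\log n)$ neighbors.

\section{Gaussian Data: Critical Dimension and Limit Law}\label{sec:gauss}

Penrose \cite{Penrose} proved a Gumbel law for the longest edge of the minimal spanning tree and of the nearest neighbor graph of a Gaussian sample. Hsing and Rootz\'en \cite{HR} treated other planar distributions of unbounded support. We borrow from this work the idea of rescaling the outer layer of the sample and using Poisson approximation. Those extremes are caused by a single isolated point. The threshold $K_n(t)$ is instead determined by a pair of points at about half that height above the bulk.

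In this section $\X$ is a standard Gaussian sample. Let $S\sim2\log n$ solve $n(2\pi S)^{-D/2}e^{-S/2}=1$, and multiply the data by $\sqrt S$. In terms of the \emph{height} $h(z)=\|z\|-S$, the rescaled intensity is
\[
nf(z)=\exp\big(-h(z)-h(z)^2/(2S)\big).
\]
Put $H=\frac{D-1}2\log S$, so that $S^{D-1}=e^{2H}$, and let $\Sigma=\{|h|\le120H\}$. Define
\begin{equation}\label{eq:bn}
b_n=\lambda^{\frac{D-1}2}\left[\frac{4\theta^2\lambda^{D-2}}{(D-1)!}\,\Gamma\Big(1+\frac{\lambda}{2\theta}\Big)^2\,\frac{(2\log n)^{D-1}}{\log\log n}\right]^{\theta}.
\end{equation}
Then $\log b_n=2\theta H-\theta\log H+O(1)$. Fix $u>0$ and let
\[
k=\max\{\lfloor ub_n\rfloor,\lceil C_0\log n\rceil\},
\]
where $C_0=C_0(p,D)$ is chosen in the proof of Lemma \ref{lem:locate}.

\subsection{Locating the Obstruction}

We need the mass of a ball in the outer layer, which is computed in Appendix \ref{app:gauss}.

\begin{lem}\label{lem:mass}
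Uniformly over balls $B(z,\rho)\subset\Sigma$ with $\rho\ge1$,
\[
\log\nu(B(z,\rho))=\rho-h(z)+\tfrac{D-1}2\log(2\pi\rho)+O(1/\rho).
\]
\end{lem}

\begin{lem}\label{lem:locate}
There is a constant $A\ge D$ such that w.h.p.\ every obstruction $\{x,y\}$, of length $r$, satisfies
\begin{equation}\label{eq:candidate}
\max\{|h(x)-H|,\ |h(y)-H|,\ |r-\lambda H|\}\le A\log H .
\end{equation}
\end{lem}

\begin{proof}
We apply Lemma \ref{lem:key} twice. The first application confines the obstruction to $\Sigma$. The second uses the better regularity available there.

The expected number of points of height above $3H$ is $O(e^{2H}e^{-3H})$, so w.h.p.\ there are none. Apply Lemma \ref{lem:key} with $\eta=\frac12$ and $m=O(\log n)$, so that $L=O(\log n)=O(e^{2H})$. Choose $C_0$ so that $k/3>5^DL$. One endpoint, say $x$, satisfies
\begin{equation}\label{eq:nondoubling}
\nu(B(x,r/4))\le L,\qquad\nu(B(x,r))\ge k/3 .
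\end{equation}
On $\{h\le-3H\}$ the intensity is at least $e^{3H}/2$. If $r\ge28H$, then $B(x,r/4)$ contains a unit ball in this region, contradicting \eqref{eq:nondoubling}. So $r<28H$.

If $h(x)\le-31H$, then all of $B(x,r)$ lies in this region, and \eqref{eq:nondoubling} gives $r^D=O(e^{-H})$. Since $\|\nabla\log f\|\le1$ there, we get $\nu(B(x,r))\le4^De^{2r}L<k/3$, again a contradiction. Hence $|h(x)|\le31H$ and $B(x,3r)\subset\Sigma$.

We have $\nu(\Sigma)\to\infty$ and $\log\nu(\Sigma)=O(H)$, so w.h.p.\ the sample is $O(H)$-regular in $\Sigma$. Apply Lemma \ref{lem:key} again with $\eta=1/H$, so that now $L=H^{O(1)}$. One endpoint satisfies \eqref{eq:nondoubling} with this $L$. As $\|\nabla\log f\|\le2$ on $\Sigma$, it follows that $k/3\le4^De^{4r}L$. Since $\log k\ge2\theta H-O(\log H)$, we obtain $r\gtrsim H$.

For both endpoints $z$, Lemma \ref{lem:mass} gives
\begin{equation}\label{eq:tworadii}
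R_L(z)\le h(z)_++O(\log H),\qquad r\ge h(z)+2\theta H-O(\log H).
\end{equation}
Relabel so that $h(x)\ge h(y)$. By \eqref{eq:key}, \eqref{eq:mink} and the first bound in \eqref{eq:tworadii},
\begin{equation}\label{eq:rupper}
r\le h(x)_++2\theta h(y)_++O(\log H).
\end{equation}
Because $r\gtrsim H$, this implies $h(x)>0$. Comparing \eqref{eq:rupper} with the second bound in \eqref{eq:tworadii} for $z=x$ then gives $h(y)\ge H-O(\log H)$.

Finally, consider pairs of sample points in $\Sigma$ that are within distance $28H$ and whose heights sum to more than $2H+(D+2)\log H$. Since $\Sigma$ has volume $O(He^{2H})$ and $nf\le e^{-h}$, their expected number is
\[
O\big(He^{2H}\cdot H^D\cdot e^{-2H}H^{-D-2}\big)\to0 .
\]
So w.h.p.\ both endpoints have height $H+O(\log H)$. Then \eqref{eq:tworadii} and \eqref{eq:rupper} give $r=\lambda H+O(\log H)$.
\end{proof}

\subsection{Counting Obstructions}

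Since $\nu(\Sigma)/n\to0$, we can couple $\X\cap\Sigma$ with a Poisson process $\PP$ of intensity $\nu|_\Sigma$ so that the two agree w.h.p. Call a pair of locations $\{x,y\}$ a \emph{candidate} if it satisfies \eqref{eq:candidate}, with $r=\|x-y\|$. The set of candidates has $\nu\otimes\nu$ measure at most $H^{O(1)}$. For a candidate, let
\[
\rho_x=\min\{2H,\ \dist(x,\PP\setminus\{x,y\})\},
\]
and define $\rho_y$ likewise. For $v>0$ and $\epsilon\ge0$, let $W(v,\epsilon)$ be the number of candidates $\{x,y\}\subset\PP$ such that
\begin{equation}\label{eq:W}
\min\{\nu(B(x,r)),\nu(B(y,r))\}>vb_n,\qquad r<\tfrac\lambda2(\rho_x+\rho_y)+\epsilon .
\end{equation}
We call a probability \emph{negligible} if it is $O(H^{-j})$ for every $j$, uniformly over candidates.

\begin{lem}\label{lem:criterion}
Let $0<v<u<v'$ and $\epsilon>0$. W.h.p.\ both of the following implications hold:
\[
K_n(t)>k\ \Rightarrow\ W(v,\epsilon)\ge1,\qquad\quad W(v',0)\ge1\ \Rightarrow\ K_n(t)>ub_n .
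\]
\end{lem}

\begin{proof}
For a fixed candidate and $z\in\{x,y\}$, each of the following fails with negligible probability:
\begin{enumerate}[(i)]
\item no point of $\PP\setminus\{x,y\}$ within $2H$ of $z$ has height above $\log^2H$;
\item $\rho_z\le H+\log^2H$;
\item the number of points of $\PP\setminus\{x,y\}$ in $B(z,r)$ is within a factor $1\pm1/H$ of $\nu(B(z,r))$.
\end{enumerate}
For (i), the region in question has mass at most $H^{O(1)}e^{-\log^2H}$. For (ii), use Lemma \ref{lem:mass}. For (iii), use Chebyshev's inequality and $\nu(B(z,r))\ge e^{\theta H}$. By the Mecke formula, w.h.p.\ every candidate in $\PP$ satisfies (i)--(iii). Properties (i) and (ii) imply
\begin{equation}\label{eq:rho}
\rho_x,\rho_y=H+O(\log^2H).
\end{equation}

Suppose $\{x,y\}$ is counted by $W(v',0)$. By (iii), it is not an edge of the $\lfloor ub_n\rfloor$NN graph. Every other path from $x$ to $y$ has cost at least
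\[
\rho_x^p+\rho_y^p\ge2\big(\tfrac{\rho_x+\rho_y}2\big)^p>2(r/\lambda)^p=t^pr^p .
\]
This proves the second implication.

For the first, let $\{x,y\}$ be an obstruction. By Lemma \ref{lem:locate} we may assume it is a candidate. Lemma \ref{lem:chain} and (iii) give the first condition in \eqref{eq:W}. Since $\rho_x,\rho_y<r$, the nearest neighbors $x',y'$ of $x,y$ are at distances $\rho_x,\rho_y$. Their heights are $O(\log^2H)$ in absolute value.

Project $x'$ and $y'$ radially onto the sphere $\{h=-\log^2H\}$, and join the projections by a segment. It has length $O(H)$ and lies in $\{-1-\log^2H\le h\le-\log^2H\}$. A ball of radius $\delta=H^{-1/(p-1)}$ centered on it has mass at least $H^{-O(1)}e^{\log^2H}$. By $O(H)$-regularity in $\Sigma$, it contains a sample point. We obtain a path from $x'$ to $y'$ with two steps of length $O(\log^2H)$ and $O(H/\delta)$ steps of length at most $3\delta$. The short steps have total cost $O(H\delta^{p-1})=O(1)$. By Lemma \ref{lem:chain},
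\[
t^pr^p<\rho_x^p+\rho_y^p+O(\log^{2p}H).
\]
Take $p$th roots and expand to second order around $\rho_x=\rho_y$, using \eqref{eq:rho}. This gives
\[
r<\tfrac\lambda2(\rho_x+\rho_y)+O\big(H^{-1}\log^4H+H^{1-p}\log^{2p}H\big).
\]
The error tends to zero because $p>1$, so the second condition in \eqref{eq:W} holds.
\end{proof}

The law of $W$ is found by a computation of its mean and a Poisson approximation, both given in Appendix \ref{app:gauss}.

\begin{lem}\label{lem:poisson}
For fixed $v>0$ and $\epsilon\ge0$, $\Prob[W(v,\epsilon)=0]\to\exp(-e^{\epsilon/\theta}v^{-1/\theta})$.
\end{lem}

\begin{thm}\label{thm:gauss}
Let $\X$ be a standard Gaussian sample in $\R^D$, with $D\ge2$, $p>1$ and $1\le t<2^{1/p}$.
\begin{enumerate}[(a)]
\item If $\gamma\le1$, there are $c,C>0$ such that w.h.p.\ $c\log n\le K_n(t)\le C\log n$.
\item If $\gamma>1$, then with $b_n$ as in \eqref{eq:bn},
\[
\lim_{n\to\infty}\Prob[K_n(t)\le ub_n]=\exp(-u^{-1/\theta})\qquad\text{for every }u>0 .
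\]
In particular $K_n(t)/\log n\to\infty$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
Combine Lemmas \ref{lem:criterion} and \ref{lem:poisson}, and let $v,v'\to u$ and $\epsilon\to0$. This gives
\[
\limsup_{n\to\infty}\Prob[K_n(t)\le ub_n]\le\exp(-u^{-1/\theta})\le\liminf_{n\to\infty}\Prob[K_n(t)\le k].
\]
The sequence $b_n$ is a constant multiple of $(\log n)^\gamma/(\log\log n)^\theta$. If $\gamma>1$, then $k=\lfloor ub_n\rfloor$ for large $n$, which proves (b). If $\gamma\le1$, then $k=\lceil C_0\log n\rceil$ for large $n$. Since $C_0$ does not depend on $u$, letting $u\to\infty$ proves the upper bound in (a).

For the lower bound in (a), return to the unscaled data, whose density is bounded above and below on the unit ball. Apply Lemma \ref{lem:sites} there, with any fixed $\beta$ and with $na^D=c_1\log n$. For small $c_1$ we may take $w=\frac12\log n$, $q=1$, $J\gtrsim n/\log n$, and a number of neighbors of order $\log n$. The resulting probability bound tends to zero.
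\end{proof}

Table \ref{tab:values} lists some values for exact computation of PWSPDs. For $D\le3$, logarithmically many neighbors suffice for every $p>1$. The Gaussian experiment in \cite{LMM} has $p=2$ and $D=5$, so $\gamma\approx0.83$, and its outcome agrees with part (a). At $D=6$ we have $\gamma\approx1.04$. This is close to $1$, and the relevant length scale $H$ grows only like $\log\log n$, so we would not expect the transition to be visible at practical sample sizes.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l|cccc}
\toprule
$p$ & $1.5$ & $2$ & $4$ & $10$\\
\midrule
least $D$ in which $O(\log n)$ neighbors fail for Gaussian data & 5 & 6 & 12 & 29\\
worst log-concave exponent $(2^{1/p}-1)/(2^{1/p}+1)$ & 0.227 & 0.172 & 0.086 & 0.035\\
\bottomrule
\end{tabular}
\caption{Values given by Theorems \ref{thm:gauss} and \ref{thm:logconcave} for $t=1$.}\label{tab:values}
\end{table}

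\section{Conclusion and Future Work}

The logarithmic spanner bound of \cite{LMM} extends to standard Gaussian data exactly when $(D-1)(2^{1/p}-1)\le2$. It extends to all log-concave data at any stretch above $2^{1/p}$, and at no stretch below it. Below that stretch we have found the exact polynomial exponents for log-concave data and for manifolds with vanishing Gaussian noise.

Several questions are left open. At $t=2^{1/p}$, monotonicity in $t$ and Theorem \ref{thm:logconcave} give $K_n(t)\le n^{o(1)}$, but we do not know the worst-case order. We also do not know how large $K_n(t)$ can be for a fixed log-concave density at all large $n$, rather than along a subsequence. Finally, our lower bounds concern the worst pair of points and a single value of $k$ for the whole sample. They do not rule out sparse exact spanners that treat outliers separately, and they do not apply to the relaxed spanners of \cite{LMM}, which may ignore a fraction of the pairs.

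\begin{thebibliography}{99}\small

\bibitem{AGG} R.~Arratia, L.~Goldstein and L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17 (1989), 9--25.

\bibitem{BBSW} P.~Balister, B.~Bollob\'as, A.~Sarkar and M.~Walters. Connectivity of random $k$-nearest-neighbour graphs. \emph{Adv. Appl. Probab.} 37 (2005), 1--24.

\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9 (2005), 323--375.

\bibitem{CMS} T.~Chu, G.~L. Miller and D.~R. Sheehy. Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. \emph{Proc. SODA} (2020). See also the versions at arXiv:1709.07797.

\bibitem{GLMM} N.~Garc\'ia Trillos, A.~Little, D.~McKenzie and J.~M. Murphy. Fermat distances: metric approximation, spectral convergence, and clustering algorithms. \emph{J. Mach. Learn. Res.} 25 (2024).

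\bibitem{GJS} P.~Groisman, M.~Jonckheere and F.~Sapienza. Nonhomogeneous Euclidean first-passage percolation and distance learning. \emph{Bernoulli} 28 (2022), 255--276.

\bibitem{HR} T.~Hsing and H.~Rootz\'en. Extremes on trees. \emph{Ann. Probab.} 33 (2005), 413--444.

\bibitem{HDH} S.~J. Hwang, S.~B. Damelin and A.~O. Hero. Shortest path through random points. \emph{Ann. Appl. Probab.} 26 (2016), 2791--2823.

\bibitem{LMM} A.~Little, D.~McKenzie and J.~M. Murphy. Balancing geometry and density: path distances on high-dimensional data. \emph{SIAM J. Math. Data Sci.} 4 (2022), 72--99. arXiv:2012.09385.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{MD} D.~McKenzie and S.~Damelin. Power weighted shortest paths for clustering Euclidean data. \emph{Found. Data Sci.} 1 (2019), 307--327.

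\bibitem{NS} G.~Narasimhan and M.~Smid. \emph{Geometric Spanner Networks}. Cambridge University Press, 2007.

\bibitem{Penrose} M.~D. Penrose. Extremes for the minimal spanning tree on normally distributed points. \emph{Adv. Appl. Probab.} 30 (1998), 628--639.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{XK} F.~Xue and P.~R. Kumar. The number of neighbors needed for connectivity of wireless networks. \emph{Wireless Networks} 10 (2004), 169--181.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Let $P_j$ be the empirical measure of $j\ge2$ independent draws from a probability measure $P$, and let $\mathcal S$ be the shatter function of Euclidean balls. The relative deviation inequalities \cite[Theorem 5.1]{BBL} state that with probability at least $1-\delta$, every ball satisfies
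\[
P(B)-P_j(B)\le2\sqrt{P(B)\big(\log\mathcal S(2j)+\log(4/\delta)\big)/j},
\]
and that the same holds with $P$ and $P_j$ interchanged. Balls have VC dimension $D+1$, so $\log\mathcal S(2j)=O(\log j)$. Take $\delta=1/(2j)$ and use $2\sqrt{ab}\le a/3+3b$. With probability at least $1-1/j$, every ball satisfies
\[
jP(B)\le\tfrac32jP_j(B)+C\log j,\qquad jP_j(B)\le\tfrac32jP(B)+C\log j .
\]
The first claim is the case $j=n$. For the second, condition on $j=N(U)$ and take $P=\nu|_U/\nu(U)$. It suffices to note that w.h.p.\ $\frac34\le j/\nu(U)\le\frac43$.
\end{proof}

\section{Proofs for Section \ref{sec:poly}}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:ineq}]
By monotonicity we may assume $a^p+b^p=t^p$. On $(0,1)$ let
\[
\phi(u)=\log\frac{u^{1/p}}{1-u^{1/p}},\qquad\text{so that}\qquad\frac1{p\,\phi'(u)}=u(1-u)\cdot\frac{1-u^{1/p}}{1-u}.
\]
Suppose $u\le v$ and $u+v=t^p\ge1$. Then $u(1-u)-v(1-v)=(v-u)(u+v-1)\ge0$. The factor $(1-u^{1/p})/(1-u)$ is nonincreasing, by concavity of $u^{1/p}$. Hence $\phi'(u)\le\phi'(v)$, and moving $u$ and $v$ toward their average does not increase $\phi(u)+\phi(v)$. Therefore
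\[
\frac a{1-a}\cdot\frac b{1-b}\ge e^{2\phi(t^p/2)}=(\lambda-1)^{-2}.
\]
The arithmetic--geometric mean inequality finishes the proof.
\end{proof}

\begin{proof}[Verification of \eqref{eq:profile} in Theorem \ref{thm:noise}]
We have $f(z)=(2\pi\sigma^2)^{-D/2}\,\Ex\big[n^{-\|z-Y_1\|^2/\tau^2}\big]$. Suppose $h=h(z)\le C$. With probability $\gtrsim\sigma^d$, the point $Y_1$ is within $\sigma$ of the point of $\M$ nearest to $z$. With probability $O(\tau^d)$, it is within $(C+1)\tau$ of $z$. Hence
\[
\sigma^dn^{-(h+\sigma/\tau)^2}\lesssim\Ex\big[n^{-\|z-Y_1\|^2/\tau^2}\big]\lesssim\tau^dn^{-h^2}+n^{-h^2-1}.
\]
Since $\sigma^d=n^{-s}$, $s<1$ and $\tau/\sigma=\sqrt{2\log n}$, both sides are $n^{-s-h^2+o(1)}$. Thus $n\tau^Df(z)=n^{1-s-h^2+o(1)}$.
\end{proof}

\section{Proofs for Section \ref{sec:gauss}}\label{app:gauss}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
For $\|w\|\le\rho=O(H)$ we have $\log(nf(z+w))=-h(z)-\langle w,z/\|z\|\rangle+O(H^2/S)$, and the error is $O(1/\rho)$. Slicing the ball by hyperplanes gives
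\begin{align*}
\int_{B(0,\rho)}e^{-w_1}\,dw&=\frac{\pi^{(D-1)/2}e^\rho}{\Gamma(\frac{D+1}2)}\int_0^{2\rho}e^{-\xi}(2\rho\xi-\xi^2)^{\frac{D-1}2}\,d\xi\\
&=(2\pi\rho)^{\frac{D-1}2}e^{\rho+O(1/\rho)}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poisson}]
\emph{The mean.} By the Mecke formula, $\Ex[W]$ is half the $\nu\otimes\nu$ integral, over ordered candidates, of the probability of \eqref{eq:W}. Negligible changes in this probability alter $\Ex[W]$ by $o(1)$. All $o(1)$ terms below are uniform over candidates. Put
\[
g_1=h(x)-\tfrac{D-1}2\log(2\pi H),\qquad g_2=h(y)-\tfrac{D-1}2\log(2\pi H),
\]
and $\Delta=\log(vb_n)-\frac{D-1}2\log\lambda$.

Since $r\ge H$, the intersection of $B(x,1.01H)$ and $B(y,1.01H)$ lies within $0.88H$ of $(x+y)/2$. It therefore lies in $\{h\ge H/10\}$, and contains a point of $\PP$ with negligible probability. So the restrictions of $\PP$ to these two balls can be coupled with independent Poisson processes, with negligible probability of failure.

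We have $\Prob[\rho_x>\rho]=\exp(-\nu(B(x,\rho)))$ for $\rho<2H$. Hence there are independent standard exponential variables $E_1,E_2$ such that, outside a negligible event, \eqref{eq:rho} holds, $\nu(B(x,\rho_x))=E_1$ and $\nu(B(y,\rho_y))=E_2$. Lemma \ref{lem:mass} then gives $\rho_x=g_1+\log E_1+o(1)$ and $\rho_y=g_2+\log E_2+o(1)$. It also gives $\log\nu(B(x,r))=r-g_1+\frac{D-1}2\log\lambda+o(1)$, and similarly for $y$. With $G=\frac\lambda2\log(E_1E_2)$, condition \eqref{eq:W} becomes
\begin{equation}\label{eq:window}
\max\{g_1,g_2\}+\Delta+o(1)<r<\tfrac\lambda2(g_1+g_2)+G+\epsilon+o(1).
\end{equation}

Next we change variables. Let $\omega_j$ be the area of the unit sphere $\mathbb S^j$, with $\omega_0=2$. For fixed $x$, let $c$ be the cosine of the angle between $x$ and $y-x$. Lebesgue measure in $y$ projects to $\omega_{D-2}r^{D-1}(1-c^2)^{(D-3)/2}\,dr\,dc$. Moreover $\|y\|^2=\|x\|^2+2\|x\|rc+r^2$, so on candidates $c=o(1)$ and $\partial g_2/\partial c=(1+o(1))r$. Thus $\nu\otimes\nu$ projects to
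\[
(1+o(1))\,\omega_{D-1}\omega_{D-2}\,S^{D-1}(\lambda H)^{D-2}(2\pi H)^{-(D-1)}\,e^{-g_1-g_2}\,dg_1\,dg_2\,dr .
\]

Subtract $\Delta/(2\theta)$ from $g_1$ and $g_2$, and $\lambda\Delta/(2\theta)$ from $r$. This removes $\Delta$ from \eqref{eq:window} and produces a factor $e^{-\Delta/\theta}$. Because $\Delta/(2\theta)=H-\frac12\log H+O(1)$ and $A\ge D$, the shifted regions \eqref{eq:candidate} exhaust $\R^3$. The integral over all of $\R^3$, written with $\bar g=(g_1+g_2)/2$ and $w=(g_1-g_2)/2$, is
\begin{align*}
2\,\Ex\iint e^{-2\bar g}\big(2\theta\bar g-|w|+G+\epsilon\big)_+\,d\bar g\,dw
&=\theta\,\Ex\int e^{(G+\epsilon-|w|)/\theta}\,dw\\
&=2\theta^2e^{\epsilon/\theta}\,\Gamma\Big(1+\frac\lambda{2\theta}\Big)^2 .
\end{align*}
This is finite, and it varies continuously when either end of \eqref{eq:window} is shifted by a constant. So the $o(1)$ terms do not affect the limit. Using $\omega_{D-1}\omega_{D-2}=2(2\pi)^{D-1}/(D-2)!$, we conclude that
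\[
\Ex[W]=(1+o(1))\,\frac{2\theta^2\lambda^{D-2}}{(D-2)!}\,\Gamma\Big(1+\frac\lambda{2\theta}\Big)^2\,\frac{S^{D-1}}H\,e^{(\epsilon-\Delta)/\theta}+o(1).
\]
Since $S\sim2\log n$ and $H\sim\frac{D-1}2\log\log n$, the definition \eqref{eq:bn} gives $\Ex[W]\to e^{\epsilon/\theta}v^{-1/\theta}$.

\emph{Poisson approximation.} Tile $\R^D$ by unit cubes. Let $W_i$ count the pairs contributing to $W$ whose midpoint lies in the $i$th cube, and let $I_i=\mathbf 1\{W_i\ge1\}$. At most $e^{2H}H^{O(1)}$ cubes are relevant. Each $I_i$ is determined by the points of $\PP$ within $4H$ of its cube. Write $j\sim i$ if the two cubes are within $8H$ of each other. Then $I_i$ is independent of $\{I_j:j\not\sim i\}$, and each $i$ has $H^{O(1)}$ neighbors. In this situation \cite[Theorem 1]{AGG} states that
\[
\Big|\Prob[W=0]-e^{-\sum_i\Ex[I_i]}\Big|\le\sum_i\sum_{j\sim i}\Ex[I_i]\Ex[I_j]+\sum_i\sum_{j\sim i,\,j\ne i}\Ex[I_iI_j].
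\]

Let $M_i$ be the number of points of $\PP$ within $10H$ of the $i$th cube that have height at least $H-A\log H$. It is Poisson with mean at most $e^{-H}H^{O(1)}$. Two different pairs involve at least three points, so for $j\sim i$ with $j\ne i$,
\[
I_i\le\mathbf 1\{M_i\ge2\},\qquad I_iI_j\le\mathbf 1\{M_i\ge3\},\qquad W_i-I_i\le M_i^2\,\mathbf 1\{M_i\ge3\}.
\]
It follows that both double sums, and also $\Ex[W]-\sum_i\Ex[I_i]$, are at most $e^{-H}H^{O(1)}$. Together with the limit of $\Ex[W]$, this proves the Lemma.
\end{proof}

\end{document}
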